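# Integrality Gaps for Railway Track Allocation on a Corridor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clique model and the configuration model for railway track allocation have the same LP-bound. We study how far this bound can be from the optimum on a one-way corridor of $d$ equal tracks with block conflicts. Every train traverses the whole corridor at its own constant speed, needs between 1 and 2 time units per track, may be delayed by at most $\tau$, and has a fixed profit. For nonstop trains the worst-case integrality gap is $\Theta(1+d/\tau)$ if $\tau\ge\log d\,(\log\log d)^2$. For all $\tau$ it is $1+d/(\tau+\log d)$ up to a factor $O((\log\log d)^2)$. If trains may wait in stations of unlimited capacity, the gap is $r/\log r$ up to a factor $O((\log\log r)^2)$, where $r=\max\{1,d/(\tau+2)\}$. The lower bounds come from a Kakeya-type construction of $n$ well separated points on a Lipschitz graph, of which only $O(\log n\,(\log\log n)^2)$ lie in any strip of width $1/n$. This nearly matches an $\Omega(\log n)$ bound of Demeter and Zhang.

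**Key words:** track allocation, configuration model, integrality gap, Kakeya sets, tube occupancy

## 1 Introduction

The quality of a railway timetable is usually certified by an LP-bound. Borndörfer & Schlechte [2007] strengthen the packing models for this purpose, see Caprara et al. [2002], by variables that choose a conflict-free *configuration* of trips on each track. They prove that the resulting bound is computable in polynomial time and equals the bound from all clique inequalities for block conflicts. Their model thus describes the conflicts on every single track exactly. We ask how much is lost by treating the tracks one at a time.

We consider this question for trains that run through a corridor at constant speeds. In a time-distance diagram such trains are straight lines. Two nonstop trains whose lines cross exclude each other, but the LP only sees how many lines pass close to a common point. A bad instance therefore consists of lines that cross pairwise and never crowd together. This turns out to be a problem of Kakeya type.

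We know of no earlier worst-case analysis of this setting. A route is a union of $d$ time intervals, so the method of Bar-Yehuda et al. [2006] bounds the gap by $O(d)$. The grid example of Garg et al. [1997] obtains a linear gap from pairwise crossing paths, but its paths bend. Trains of equal speed behave like packets on a line, for which Adler et al. [2002] and Räcke & Rosén [2011] give constant or almost constant approximation factors. Cacchiani et al. [2010] derive stronger timetabling models from comparability graphs.

By point-line duality, our geometric task is to place $n$ well separated points on a Lipschitz graph such that every strip of width $1/n$ contains few of them. Without the Lipschitz condition, random points achieve $O(\log n/\log\log n)$, see Carbery [2009]. With it, some strip contains $\Omega(\log n)$ points, see Demeter & Zhang [2024, Propositions 4.3 and 5.1]. A parabola gives $O(\sqrt n)$. The closest construction that we know is due to Korsky [2026], who obtains monotone lattice paths with $O(\log^3 n)$ vertices on any line by estimates for slabs of bounded width.

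We achieve $O(\log n\,(\log\log n)^2)$ points per strip. Together with rounding procedures, this determines the order of the integrality gap up to a squared iterated logarithm, for every corridor length and every amount of flexibility. For nonstop trains with flexibility $\tau\ge\log d\,(\log\log d)^2$ it determines the order exactly. We do not know whether the remaining factor can be removed in the other cases. The examples use many different speeds and a fine time grid, so they are consistent with the small gaps observed in practice.

Several ideas are borrowed. The construction is a randomized relative of the tree of Perron [1928], see also Keich [1999]. Controlling all lines scale by scale through large deviations is in the spirit of Shmerkin & Suomala [2015]. The double counting in our upper bound is that of Córdoba [1977], which Demeter and Zhang also use.

Section 2 fixes the problem and its relaxation. Section 3.1 rounds fractional solutions, Section 3.2 constructs the point set, and Section 3.3 turns it into train requests and derives the main theorem. Section 4 shows that configurations on several consecutive tracks do not remove the gap for nonstop trains.

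## 2 The Corridor Allocation Problem

A *corridor* has stations $0,\dots,d$ and tracks $j=0,\dots,d-1$, where track $j$ leads from station $j$ to station $j+1$. Each train $i$ in a finite set $I$ asks to run from station $0$ to station $d$. It has a weight $w_i\ge0$, an earliest departure time $e_i$, and a running time $\rho_i\in[1,2]$ per track. Its *nominal time* at station $j$ is
$$t_i(j):=e_i+j\rho_i .$$
All times lie on a grid $\frac1g\mathbb Z$, where the positive integer $g$ is part of the instance. The *flexibility* is an integer $\tau\ge0$.

A *route* for train $i$ is a sequence of delays $0\le\delta_0\le\dots\le\delta_{d-1}\le\tau$ on the grid. It blocks track $j$ during $[t_i(j)+\delta_j,\;t_i(j+1)+\delta_j)$. In the *waiting* version all such routes are allowed, and a waiting train blocks nothing. In the *nonstop* version the delays of a route must be equal. Let $P_i$ be the set of routes of train $i$. A *schedule* has at most one route per train, and no two of its routes block a track at the same time. The maximum weight of the trains in a schedule is denoted by $v$.

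The LP-bound is
$$
\begin{array}{llll}
v_{\rm LP}:=\max & \sum_{i\in I}w_i\sum_{p\in P_i}x_p\\[2pt]
\text{(i)}&\sum_{p\in P_i}x_p\le1&\forall i\in I\\[2pt]
\text{(ii)}&\sum_{p\text{ blocks }j\text{ at time }t}x_p\le1&\forall j,\ t\\[2pt]
\text{(iii)}&x\ge0 .
\end{array}
$$
This is the relaxation of the path packing model PPP with all clique inequalities. By Theorem 4 of Borndörfer & Schlechte [2007], the relaxations of their models APP, PPP, ACP, and PCP have the same value, so our results apply to all four. (In their notation, waiting is a trip on a private loop track.)

Let $\Gamma_{\rm ns}(d,\tau)$ and $\Gamma_{\rm wait}(d,\tau)$ be the suprema of $v_{\rm LP}/v$ over all instances with $v>0$ of the two versions. We write $\log n:=\max\{1,\log_2n\}$ and
$$H:=\tau+2,\qquad r:=\max\{1,d/H\},\qquad \lambda(n):=\log n\,(\log\log n)^2 .$$
All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

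For a feasible $x$ put $x_i:=\sum_{p\in P_i}x_p$. The *mass* of a set of trains is the sum of their $x_i$, and its *value* is the sum of their $w_ix_i$. Every route of train $i$ blocks track $j$ for at least one time unit, and only within $[t_i(j),t_i(j)+H)$. Integrating (ii) over time gives:

**Observation 1.** *For every track $j$ and every interval $W$, the trains with $t_i(j)\in W$ have mass at most $|W|+H$.*

Call trains $i$ and $u$ *close* if $|t_i(j)-t_u(j)|<H$ for some track $j$. In particular, every train is close to itself. Trains that are not close have no conflicting routes. Moreover, the difference of their nominal times has the same sign on all tracks, because it changes by at most 1 from one track to the next.

## 3 Integrality Gaps

### 3.1 Upper Bounds

Fix an optimal LP solution $x$. We use the following fact twice. If a set of trains has mass at most $\gamma K$, with $\gamma\ge1$ and $K\in\mathbb N$, then its $K$ heaviest trains (all of them, if there are fewer) weigh at least $1/\gamma$ times its value. Indeed, the numbers $x_i/\gamma$ are at most 1 and sum to at most $K$.

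**Lemma 1.** *In the waiting version, any $K\le\lfloor\tau/4\rfloor+1$ trains can be scheduled together.*

*Proof.* We construct, by induction on $K$, routes with delays at most $4(K-1)$ whose departures from every station are at least 2 apart. Such routes are conflict-free.

Let $i$ be a fastest train, and let $T_u(j)$ be the departure times that the induction provides for the other trains. Run $i$ without delay, and add 4 to $T_u(j)$ whenever $T_u(j)>t_i(j)-2$. As $i$ is fastest, $T_u(j)-t_i(j)$ is nondecreasing in $j$. The new delays of $u$ are therefore nondecreasing. At each station the modification decreases no distance between two departures, and it clears the interval $(t_i(j)-2,t_i(j)+2)$. ∎

The next lemma gains a logarithm from the straightness of the lines.

**Lemma 2.** *Let $1\le K\le H$, and suppose that every set of at most $K$ trains can be scheduled. Then*
$$v_{\rm LP}\le 480\,\frac HK\,\frac r{\log r}\;v .$$

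*Proof.* Let $L:=\lfloor\frac12\log_2r\rfloor$. For $h=0,\dots,L$, repeated bisection splits $[1,2]$ into $2^h$ intervals. This splits the trains, by running time, into *$h$-classes*. Let $D_i(h)$ be the mass of the trains that are close to $i$ and lie in its $h$-class. We claim that
$$\sum_{h=0}^L2^hD_i(h)\le10Hr\qquad\forall i\in I.\tag{1}$$

Let $u$ be close to $i$, and let $h(u)\le L$ be the largest $h$ for which they share a class. Their running times differ by at most $2^{-h(u)}$. Hence $|t_i(j)-t_u(j)|<2H$ holds on at least $\min\{d,H2^{h(u)}\}\ge2^{h(u)}d/r$ tracks. On each track, the trains satisfying this inequality have mass at most $5H$ by Observation 1. Summing over the $d$ tracks gives $\sum_ux_u2^{h(u)}\le5Hr$. The left side of (1) is at most twice this sum, which proves the claim.

Call $i$ *$h$-light* if
$$D_i(h)\le\Delta_h:=\frac{20Hr}{2^h(L+1)} .$$
By (1), every train is $h$-light for at least half of the indices $h$. So there is an $h$ for which the $h$-light trains have value at least $v_{\rm LP}/2$. The $h$-light trains of some $h$-class then form a set $S$ of value at least $2^{-h-1}v_{\rm LP}$.

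Number $S$ by nondecreasing $e_i$ and put $z_i:=\sum_{u\in S,\,u<i}x_u$. Suppose that $i<i'$ are close. Every $u$ between them is close to one of them, since otherwise $t_i(j)+H\le t_u(j)\le t_{i'}(j)-H$ on all tracks. Thus $z_{i'}-z_i\le2\Delta_h$.

Divide $S$ into groups according to $\lfloor z_i/(2\Delta_h)\rfloor$, and keep the even or the odd groups, whichever have more value. Trains in different remaining groups are not close. We can therefore schedule the $K$ heaviest trains of all these groups simultaneously.

Since $x_i\le D_i(h)\le\Delta_h$, each group has mass at most $3\Delta_h$. Also $3\Delta_h\ge K$, because $2^h(L+1)\le4^L\le r$. It follows that
$$v\ge\frac K{3\Delta_h}\,2^{-h-2}\,v_{\rm LP}=\frac{K(L+1)}{240Hr}\,v_{\rm LP}.$$
Finally, $L+1\ge\frac12\log r$. ∎

Nonstop trains need a different use of their flexibility.

**Lemma 3.** *In the nonstop version with $\tau\ge2$, we have $v_{\rm LP}\le70\lceil d/\tau\rceil\,v$.*

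*Proof.* Split $[1,2]$ into $\lceil d/\tau\rceil$ equal intervals, and keep the trains whose running times lie in the most valuable one. Group them by $\lfloor2e_i/\tau\rfloor$, and keep the most valuable residue class of groups modulo 7. The earliest departures of trains in different groups now differ by more than $3\tau$. This difference changes by less than $\tau$ along the corridor, and $2\tau\ge H$. So these trains are not close.

Let $K:=\lfloor\tau/4\rfloor+1$. By Observation 1 each group has mass at most $\tau/2+H\le10K$. Take its $K$ heaviest trains and start them 2 time units apart, fastest first, beginning at the latest of their times $e_i$. They have no conflict, and their delays are at most $\tau/2+2(K-1)\le\tau$. They collect at least a tenth of the value of the group. ∎

### 3.2 A Random Sawtooth

We now construct the point set. The idea is to cut a segment into ever smaller pieces whose slopes grow by 1 in each step. A line meets only boundedly many pieces until their slope has passed its own. After $m$ further steps it meets roughly $m$ pieces. But the two slopes then differ by $m$, so each piece spends only a length proportional to $1/m$ in a thin strip around the line. We must show that this balance holds for all lines at once.

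A *piece* of level $l$ is a closed interval $A\subseteq[0,1]$ together with an affine function $f_A$ of slope $l$. The only piece of level 0 is $[0,1]$ with the zero function. A piece $A=[\alpha,\beta]$ of level $l$ is cut at
$$c_A:=\alpha+U_A|A|,$$
where the $U_A$ are independent and uniform in $[\frac13,\frac23]$. Its *children* $[\alpha,c_A]$ and $[c_A,\beta]$ have level $l+1$. The function of the left child agrees with $f_A$ at $\alpha$, and that of the right child agrees with $f_A$ at $\beta$.

The pieces of level $l$ have length at most $(2/3)^l$. They form a sawtooth function $f_l$ of slope $l$, which jumps down by $|A|$ at $c_A$ for every piece $A$ of smaller level. Passing to a child changes the function by at most the length of the child. Summing a geometric series gives
$$|f_B-f_A|\le2|A|\quad\text{on every descendant }B\text{ of }A.\tag{2}$$

A line $y=as+z$ *meets* a piece $A$ of level $l$ if it intersects the graph of $f_A$ over $A$. We call $l-a$ the *lead* of $A$ over the line.

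**Lemma 4.** *A line of slope $a$ meets at most $2^{49}$ pieces of any level $l\le a+7$.*

*Proof.* Suppose that it meets two such pieces $B$ and $B'$ at abscissas $s\le s'$, with $B$ to the left of $B'$. Let $A$ be their lowest common ancestor, $h$ levels above them. The jumps of $f_l$ between $B$ and $B'$ have total size
$$\sigma=(l-a)(s'-s)\le7(s'-s).$$
One of them has size $|A|$, so $0<|A|\le7(s'-s)$.

For $0\le q<h$, consider the pieces $q$ levels below $A$ that lie strictly between the ancestors of $B$ and $B'$. Their total length is at least $s'-s-2(2/3)^q|A|$, and each contributes its length to $\sigma$. Therefore
$$\sigma\ge h(s'-s)-6|A|\ge(h-42)(s'-s),$$
and $h\le49$. All pieces of level $l$ that the line meets thus have a common ancestor at most 49 levels above them. ∎

Now let $A$ have lead $m\ge6$ over the lines of slope $a$. The intercepts of those lines that meet $A$ form an interval of length $m|A|$. We rescale this interval to $[0,1]$ and call the rescaled intercept the *position* of the line in $A$. With $U=U_A$, the two children are met at the positions
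$$[0,q]\quad\text{and}\quad[q-\tfrac1m,1],\qquad\text{where }q:=U(1+\tfrac1m).\tag{3}$$
Here $\frac29\le q-\frac1m<q\le\frac79$. So a line that misses $A$ misses all its descendants. A fixed line that meets $A$ meets at least one child, and it meets both with probability at most $3/m$.

**Lemma 5.** *Fix a line and a piece $A$ with lead at least $m\ge6$. Let $N$ be the number of descendants $h$ levels below $A$ that the line meets. Then*

(a) $\mathbb E\,(1+e^{-6})^N\le2$ *if $h\le m$;*

(b) $\mathbb E\,N\le(1+h/m)(1+67/m)$.

*Proof.* (a) Let $\phi_h$ be the supremum of the expectation over all lines and all pieces with lead at least $m$. Then $\phi_0=1+e^{-6}$, and conditioning on the first cut gives
$$\phi_{h+1}\le\phi_h+\tfrac3m(\phi_h^2-\phi_h).$$
While $\phi_h\le2$, this implies $\phi_{h+1}-1\le(1+6/m)(\phi_h-1)$. Hence $\phi_h-1\le e^{-6}(1+6/m)^h\le1$ for $h\le m$.

(b) The bound decreases in $m$, so we may assume that the lead equals $m$. Write $N(\zeta)$ for the count at position $\zeta$. For every outcome of the cuts and every interval $Z\subseteq[0,1]$,
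$$\int_ZN(\zeta)\,d\zeta\le\frac{m+h}m\Bigl(|Z|+\frac4m\Bigr).\tag{4}$$
To see this, scale $A$ to length 1. By (2), lines with positions in $Z$ meet descendants only over an interval of abscissas of length $|Z|+4/m$. Along each descendant the position grows at rate $(m+h)/m$. This gives (4).

We use induction on $h$, simultaneously for all $m\ge6$. The case $h=0$ is clear. If the position $\zeta$ lies outside $[\frac15,\frac45]$, at most one child is met, and we apply the induction hypothesis to that child.

Let $\zeta\in[\frac15,\frac45]$. The position of the line in the left child is $\xi=\zeta/q$. The density of $\xi$ is monotone on its support, which is an interval, and its values are
$$3U^2(1+1/m)/\zeta<8 .$$
Its restriction to $[0,1]$ can thus be written as $\int_0^8\mathbf 1_{Z_\theta}\,d\theta$ with intervals $Z_\theta$. The count for the child, as a function of the position in the child, is independent of $U$. We apply (4) to the child and to each $Z_\theta$. The expected contribution of the left child is then at most
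$$\frac{m+h}{m+1}\Bigl(\Pr[\text{the left child is met}]+\frac{32}{m+1}\Bigr).$$
The same holds for the right child by symmetry. The two probabilities sum to at most $1+3/m$, and (b) follows. ∎

Doubling the lead thus doubles the expected count, up to an error that is summable over all doublings. We next make this uniform over all lines.

Let $k$ be a sufficiently large integer, and let $M$ be the smallest number of the form $6\cdot2^i$ with $M\ge k+6$. A line is *admissible* for a piece $R$ if $R$ has lead at least 6 over it. Let $N_m^*(R)$ be the largest number of descendants $m-6$ levels below $R$ that one admissible line meets. These descendants have lead at least $m$.

**Lemma 6.** *There is a constant $C_1$ such that, for every piece $R$,*
$$\Pr\bigl[N_M^*(R)>C_1M\log^2k\bigr]\le k^{-2}.$$

*Proof.* We measure depth from $R$ and omit $R$ from the notation. Fix $m\in\{6,12,\dots,M/2\}$. Condition on all cuts at depths below $m-6$, which determines $N_m^*$.

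Consider the admissible lines that meet a given nonempty set of pieces of depth $2m-6$. Their parameters $(a,z)$ form a polyhedron. It is described by the upper bound on $a$ and by the inequalities
$$f_B(\alpha)-a\alpha\le z\le f_B(\beta)-a\beta$$
for each piece $B=[\alpha,\beta]$ of the set. This polyhedron contains no straight line, so it has a vertex if it is nonempty. Hence $N_{2m}^*$ is attained by a line through two endpoints of graphs of such pieces, or by a line of the largest admissible slope through one endpoint. We specify endpoints by their addresses in the binary tree. This leaves at most $2^{4m}$ *candidates*.

Fix a candidate. Condition also on the cuts of all proper ancestors of its one or two defining pieces. Its line is now determined; we discard it if it is undefined or not admissible. The pieces of depth $2m-6$ that it meets lie in disjoint subtrees whose roots are

- at most $N_m^*$ pieces of depth $m-6$ that meet the line and are not ancestors of a defining piece,
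- at most $2m$ pieces that branch off the paths from depth $m-6$ to the defining pieces, and
- the defining pieces themselves.

These roots are determined, and no cut inside their subtrees has been exposed. The count of the candidate is therefore a sum of at most $\nu:=N_m^*+2m+2$ independent variables $X$. Lemma 5 applies to each of them with $h\le m$.

By part (b), $\mathbb EX\le2(1+67/m)$. By part (a) and Taylor expansion, there are constants $c,C>0$ with $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{C\theta^2}$ for $0\le\theta\le c$. Put $\eta:=4m+3\ln k$ and apply Markov's inequality with $\theta=\min\{c,\sqrt{\eta/\nu}\}$. Except with probability $e^{-\eta}$, the count is at most
$$2(1+67/m)\,\nu+O(\sqrt{\nu\eta}+\eta).$$
We take a union bound over the candidates and use $2m+2\le\eta$. Except with probability $k^{-3}$,
$$N_{2m}^*\le2(1+67/m)N_m^*+O\bigl(\sqrt{N_m^*\eta}+\eta\bigr).$$
In terms of $\psi_m:=\sqrt{N_m^*/m}$, this implies
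$$\psi_{2m}\le(1+67/m)\Bigl(\psi_m+O\bigl(1+\sqrt{(\ln k)/m}\,\bigr)\Bigr).\tag{5}$$

There are $O(\log k)$ values of $m$, so (5) holds for all of them with probability at least $1-k^{-2}$. The product of the factors $1+67/m$ is bounded, and $\psi_6<1$. Iterating (5) gives $\psi_M=O(\log k)$. ∎

It remains to delete the exceptional pieces and the neighborhoods of the jumps.

**Lemma 7.** *For every sufficiently large $k$ there are a set $E\subseteq[0,1]$ of measure at least $3/5$ and a $21k$-Lipschitz function $f:E\to\mathbb R$ such that*
$$\bigl|\{s\in E:|f(s)-as-z|\le\omega\}\bigr|=O(\omega\log^2k)$$
*for all $a,z\in\mathbb R$ and all $\omega\ge(2/3)^k$.*

*Proof.* Call a piece $R$ *bad* if the event of Lemma 6 occurs, and *good* otherwise. After an affine change of coordinates, this event depends only on the variables $U_A$ in the subtree of $R$. It is thus independent of $|R|$. The expected total length of the bad pieces of levels $0,\dots,k+7$ is at most $(k+8)k^{-2}\le1/5$. Fix an outcome in which this length is at most $1/5$, and remove these pieces from $[0,1]$.

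For every piece $A$ of level less than $k$, remove also the points at distance less than $|A|/(10k)$ from $c_A$. This costs at most $1/5$ in total. Let $E$ be the remainder, and let $f$ be the restriction of $f_k$ to $E$.

Take $s<s'$ in $E$. If they lie in the same piece of level $k$, then $f(s')-f(s)=k(s'-s)$. Otherwise let $A$ be the lowest common ancestor of their pieces. Its cut lies between them, so $|A|\le5k(s'-s)$. By (2),
$$|f(s')-f(s)|\le k(s'-s)+4|A|\le21k(s'-s).$$

We turn to the strips. If $a\ge k+1$, then $f_k(s)-as$ decreases at rate at least 1, and the set in question has measure at most $2\omega$.

Otherwise put $l:=\max\{0,\lceil a\rceil+6\}\le k+7$. Every line of slope $a$ is admissible for the pieces of level $l$. It meets at most $2^{49}$ of them, by Lemma 4 or because $l=0$. Consider the pieces of level $l':=l+M-6\ge k$ whose ancestor of level $l$ is good. They cover $E$, and every line of slope $a$ meets at most $2^{49}C_1M\log^2k$ of them.

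On each of these pieces, $f_{l'}(s)-as$ increases at rate at least $M$. Moreover, $|f_{l'}-f_k|\le2\omega$ by (2). Integrating over the intercepts in $[z-3\omega,z+3\omega]$ bounds the measure by $6\omega\cdot2^{49}C_1\log^2k$. ∎

Discretization yields the point set.

**Theorem 2.** *There is a constant $C_0\ge1$ such that for every $n\ge1$ there are points $(s_1,y_1),\dots,(s_n,y_n)\in[0,1]\times\mathbb R$ with the following properties:*

- $|s_i-s_u|\ge1/(4n)$ *and* $|y_i-y_u|\le|s_i-s_u|$ *for all $i\ne u$;*
- *every strip of width $1/n$ contains at most $C_0\lambda(n)$ of the points.*

*Proof.* We may assume that $n$ is large. Apply Lemma 7 with $k:=\lceil2\log n\rceil$, so that $(2/3)^k\le1/n$. Divide $[0,1]$ into $4n$ equal cells. In at least $2n$ cells, $E$ fills at least a fifth of the length. Choose $n$ of these cells whose indices have the same parity. Pick a point $s_i\in E$ in each, and set $y_i:=f(s_i)/(21k)$. The first property follows.

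Consider a strip of width $1/n$ with center line $y=as+z$, where $|a|\le2$. If it contains $(s_i,y_i)$, then every $s\in E$ in the cell of $s_i$ satisfies
$$\Bigl|\frac{f(s)}{21k}-as-z\Bigr|\le\frac{\sqrt5}{2n}+\frac3{4n}\le\frac2n .$$
By Lemma 7 with $\omega=42k/n$, the set of all $s\in E$ that satisfy this inequality has measure $O(k\log^2k/n)$. Each point in the strip accounts for measure at least $1/(20n)$. So the strip contains $O(k\log^2k)=O(\lambda(n))$ points.

If $|a|>2$, two points in the strip satisfy $(|a|-1)|s_i-s_u|\le(|a|+1)/n$, and hence $|s_i-s_u|\le3/n$. The latter also holds for a vertical strip. Such strips contain at most 13 points. ∎

### 3.3 Lower Bounds

Put $d':=d-1$ and $n:=\lfloor d'/(32H)\rfloor$, and assume $n\ge1$. Take the points of Theorem 2 and let $\Lambda:=\lceil C_0\lambda(n)\rceil$. Point $i$ becomes a train of weight 1 with
$$\rho_i:=1+s_i,\qquad e_i:=-\frac{d'}2s_i-\frac{d'}4y_i ,$$
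both rounded to the nearest multiple of $1/d$. We call this the *sawtooth instance*. Up to an error of at most $\frac12$, its nominal times are
$$t_i(j)\approx j+\Bigl(j-\frac{d'}2\Bigr)s_i-\frac{d'}4y_i,\qquad j=0,\dots,d'.\tag{6}$$
Its *basic routes* are the $n(\tau+1)$ nonstop routes with integer delays $\delta\in\{0,\dots,\tau\}$.

**Lemma 8.** *The sawtooth instance has the following properties.*

(a) *Any two trains enter the first and the last track in opposite orders, whichever routes they use.*

(b) *At most $2\Lambda$ basic routes enter a given track during a given interval $(t-2,t]$.*

*Proof.* (a) Let $s_i<s_u$. By (6) and Theorem 2, both $t_i(0)-t_u(0)$ and $t_u(d')-t_i(d')$ are at least
$$\frac{d'}4(s_u-s_i)-1\ge\frac{d'}{16n}-1\ge2H-1>\tau .$$

(b) Let $j$ be the track. The times $t_i(j)$ of the trains in question lie in an interval of length $H$. Put $a:=(4j-2d')/d'$. By (6), the numbers $y_i-as_i$ of these trains lie in an interval of length $4(H+1)/d'\le1/n$. There are at most $\Lambda$ such trains, and each contributes at most two delays. ∎

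We can now match the bounds of Section 3.1.

**Theorem 3.** *There are constants $c,C>0$ such that for all $d\ge1$ and $\tau\ge0$,*
$$c\Bigl(1+\frac d{\tau+\lambda(d)}\Bigr)\le\Gamma_{\rm ns}(d,\tau)\le C\Bigl(1+\frac d{\tau+\log d}\Bigr),$$
$$c\,\frac r{\lambda(r)}\le\Gamma_{\rm wait}(d,\tau)\le C\,\frac r{\log r}.$$
*In particular, $\Gamma_{\rm ns}(d,\tau)=\Theta(1+d/\tau)$ whenever $\tau\ge\lambda(d)$.*

*Proof.* The upper bound for the waiting version follows from Lemmas 1 and 2 with $K=\lfloor\tau/4\rfloor+1\ge H/8$. For the nonstop version with $\tau>2\log d$, use Lemma 3. For $\tau\le2\log d$, use Lemma 2 with $K=1$; in this range $Hr=O(d)$ and $\log r=\Omega(\log d)$.

If $n=0$, the lower bounds follow from $\Gamma\ge1$. So let $n\ge1$. Then $n=\Omega(r)$ and $n(\tau+1)=\Omega(d)$.

We first count overtakings. Suppose that, in some schedule, train $u$ precedes train $i$ on track $j-1$ and follows it on track $j$. Then $i$ traverses all of track $j$ while $u$ waits at station $j$. Such traversals take at least one time unit and do not overlap. Hence a train is overtaken at most $\tau$ times in the waiting version, and never in the nonstop version.

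*Nonstop version.* By Lemma 8(a), the sawtooth instance has $v=1$. Give every basic route the value $1/\max\{\tau+1,2\Lambda\}$. This satisfies (i). A route that blocks a track at time $t$ has entered it during $(t-2,t]$, so Lemma 8(b) gives (ii). Therefore
$$v_{\rm LP}\ge\frac{n(\tau+1)}{\max\{\tau+1,2\Lambda\}}=\Omega\Bigl(\frac d{\tau+\lambda(d)}\Bigr).$$

*Waiting version.* Replace each train by copies numbered $0,\dots,\tau$. Let copy $\delta$ use the basic route of delay $\delta$ with value $1/(2\Lambda)$. This is feasible by Lemma 8(b), so $v_{\rm LP}\ge n(\tau+1)/(2\Lambda)$.

In any schedule, consider the train that starts first. By Lemma 8(a), it is overtaken by every scheduled train that stems from a different point. There are at most $\tau$ of these, and at most $\tau+1$ trains stem from its own point. Thus $v\le2\tau+1$, and
$$\frac{v_{\rm LP}}v\ge\frac n{4\Lambda}=\Omega\Bigl(\frac r{\lambda(r)}\Bigr).\qquad∎$$

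For $\tau+1\ge2\Lambda$ the nonstop example is as bad as its size permits: the LP accepts all $n$ requests in full, although no two of them can be scheduled together.

## 4 Longer Configurations

A natural way to strengthen the model is to let a configuration cover several tracks. For $1\le b\le d$, a *section* consists of $b$ consecutive tracks. Restricting routes to a section, and adding the values of routes of one train that have the same restriction, maps $x$ to a vector indexed by partial routes.

The relaxation ${\rm LP}_b$ requires, in addition to (i)–(iii), that for every section this vector is a convex combination of schedules of that section. These schedules are conflict-free and contain at most one partial route per train. In particular, ${\rm LP}_d$ is exact.

**Theorem 4.** *In the nonstop version, the worst-case integrality gap of ${\rm LP}_b$ is*
$$\Omega\Bigl(1+\frac d{\tau+b\lambda(d)}\Bigr).$$
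*If $b\le\tau/\lambda(d)$, it is $\Theta(1+d/\tau)$, the same order as for single tracks.*

*Proof.* We may again assume $n\ge1$ and use the sawtooth instance, which has $v=1$. Give every basic route the value $1/Q$, where $Q:=2b\Lambda+\tau$. Constraints (i)–(iii) hold as before.

Fix a section. Join two basic routes by an edge if they belong to the same train or enter the section less than $2b$ time units apart. A basic route spends at most $2b$ time units in the section, so every stable set of this graph is a schedule of the section.

Order the routes by their entry times. By Lemma 8(b), applied to $b$ consecutive intervals, each route has at most $(2b\Lambda-1)+\tau<Q$ earlier neighbors. Greedy coloring thus partitions the basic routes into $Q$ schedules of the section, some possibly empty. Their average is the restriction of our solution.

The solution is therefore feasible for ${\rm LP}_b$, and its value is $n(\tau+1)/Q=\Omega(d/(\tau+b\lambda(d)))$. The upper bound in the second statement follows from Theorem 3, because the value of ${\rm LP}_b$ is at most $v_{\rm LP}$. ∎
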